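\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\textbf{The Capacity of the Weighted Read Channel\\ for Every Window Length}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nanopore sequencers, which are used to retrieve data stored in DNA, sense several consecutive symbols at once. The $(\ell,\delta)$-read channel models this by reporting only the weight of a length-$\ell$ window that advances $\delta$ positions at a time. Yerushalmi, Etzion and Yaakobi found its capacity for $\delta<\ell<2\delta$ and bounded it for longer windows. We determine the capacity in all the remaining cases. If $\ell=a\delta+b$ with $a\ge1$ and $0<b<\delta$, the binary capacity is $\frac1\delta\log_2\lambda$, where $\lambda$ is the largest real eigenvalue of an explicit matrix. The order of this matrix is the Catalan number $C_{a+1}$, regardless of $\delta$. For $2\delta<\ell<3\delta$ this gives an explicit quintic equation, which is not solvable by radicals when $(\ell,\delta)=(5,2)$. Every nontrivial polynomial equation in $\lambda,\ell,\delta$ that holds throughout $a\delta<\ell<(a+1)\delta$ has degree at least $2^a$ in $\lambda$. We also give an integral that approximates the capacity within $(\log_2e)/\delta^2$ for all $a$ and $b$ as above, and we identify the limit of the capacity as $a\to\infty$ with $b$ and $\delta$ fixed.
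\end{abstract}

\section{Introduction}\label{sec:intro}
A DNA storage system can hold only as much information as its sequencer can tell apart. In a nanopore sequencer several nucleotides occupy the pore together, so each measurement is a function of a whole segment of the strand, and neighboring measurements share part of their segments. Channel models and codes for this form of interference were developed in \cite{MDK,HCW,BYWY}. A similar effect appears in racetrack memories, where a transverse read counts the ones in a segment of the track~\cite{CVVY}.

This paper concerns the \emph{$(\ell,\delta)$-weighted read channel}, or \emph{read channel} for short. The channel lists the weights of the length-$\ell$ segments of its input that begin at positions $1,\delta+1,2\delta+1,\ldots$. There is no noise, but different inputs can give the same list. The capacity $\capa(\ell,\delta)$ is the exponential growth rate of the number of possible lists.

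Chee, Vardy, Vu and Yaakobi~\cite{CVVY} found the capacity when $\ell\le\delta$ and when $\delta$ divides $\ell$. They also computed it for $\delta=2$ and $\ell=3,5,7$ by determinizing a state diagram. That procedure treats one pair $(\ell,\delta)$ at a time, and it works with subsets of a set of $2^{\ell-\delta}$ states. Yerushalmi, Etzion and Yaakobi~\cite{YEY} carried out the determinization for the whole range $\delta<\ell<2\delta$, and showed that there $2^{\delta\capa(\ell,\delta)}$ is a root of a quadratic polynomial. For $\ell>2\delta$ they proved an upper bound. To our knowledge, no formula was known for $\ell>2\delta$ with $\delta\nmid\ell$. We give one. Instead of determinizing, we match the outputs of the channel with the score vectors of a graph. By a theorem of Stanley~\cite{Stanley} and of Kleitman and Winston~\cite{KW}, these are as numerous as the forests of the graph, which we count exactly.

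Section~\ref{sec:def} fixes the notation and states the earlier results, and Section~\ref{sec:forests} passes from the channel to forests. Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}, which gives the capacity and the size of an optimal code whenever $\ell>\delta$ and $\delta\nmid\ell$. Section~\ref{sec:quintic} turns it into a quintic equation for $2\delta<\ell<3\delta$. Section~\ref{sec:bounds} gives closed-form bounds, which improve the upper bound of \cite{YEY} for all its parameters. Section~\ref{sec:long} treats long windows and shows that $\sup_\ell\capa(\ell,\delta)=\frac1\delta\log_2(\gamma\delta)+O(\delta^{-2})$ with $\gamma=1.6049\ldots$. Section~\ref{sec:degree} shows that a polynomial equation for $2^{\delta\capa(\ell,\delta)}$ on the range $a\delta<\ell<(a+1)\delta$ must have degree exponential in $a$.

\section{Definitions and Preliminaries}\label{sec:def}
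As in \cite{YEY}, we consider the lengths $n=\ell+(N-1)\delta$, where $N\ge1$ is the number of windows.

\begin{definition}
The $(\ell,\delta)$-\emph{read vector} of $\bv x\in\{0,1\}^n$ is $R_{\ell,\delta}(\bv x)=(r_1,\ldots,r_N)$, where
\[
r_i=x_{(i-1)\delta+1}+x_{(i-1)\delta+2}+\cdots+x_{(i-1)\delta+\ell}.
\]
A \emph{read code} is a subset of $\{0,1\}^n$ on which $R_{\ell,\delta}$ is injective. Its maximum size $A(n,\ell,\delta)$ is therefore the number of distinct read vectors. The \emph{capacity} is
\[
\capa(\ell,\delta)=\limsup_{n\to\infty}\frac{\log_2A(n,\ell,\delta)}{n}.
\]
Replacing the alphabet by $\{0,\ldots,q-1\}$ and $\log_2$ by $\log_q$ defines $\capa_q(\ell,\delta)$.
\end{definition}

\begin{theorem}[\cite{CVVY}, as stated in \cite{YEY}]\label{thm:cvvy}
If $\ell\le\delta$, then $\capa(\ell,\delta)=\frac1\delta\log_2(\ell+1)$. If $\ell>\delta$, then $\capa(\ell,\delta)\ge\frac1\delta\log_2(\delta+1)$, with equality when $\delta\mid\ell$.
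\end{theorem}

Unless stated otherwise, we assume from now on that $\ell>\delta$ and $\delta\nmid\ell$, and we write
\[
a=\lfloor\ell/\delta\rfloor,\qquad b=\ell-a\delta,\qquad d=\delta-b,\qquad m=(b+1)(d+1).
\]
Every triple $(a,b,d)$ of positive integers arises from exactly one such pair $(\ell,\delta)$.

\begin{theorem}[\cite{YEY}]\label{thm:yey}
The following statements hold.
\begin{enumerate}
\item If $a=1$, then $2^{\delta\capa(\ell,\delta)}$ is the larger root of $x^2-(\ell+1)x+b(b+1)$.
\item If $a\ge2$, then $2^{\delta\capa(\ell,\delta)}\le\mu$, where $\mu=\frac12\big(m-1+\sqrt{(m-1)^2+4(m-1)}\big)$.
\item For all positive integers $\ell,\delta$ and all $q\ge2$, $\capa_q(\ell,\delta)=\frac{q-1}{\log_2q}\capa\big((q-1)\ell,(q-1)\delta\big)$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:summary} shows how the results below complete these two theorems.

\begin{table}[ht]
\centering
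\caption{The capacity of the binary read channel}\label{tab:summary}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
Range & $2^{\delta\capa(\ell,\delta)}$ & Reference\\ \hline\hline
$\ell\le\delta$ & $\ell+1$ & \cite{CVVY}\\ \hline
$\delta\mid\ell$ & $\delta+1$ & \cite{CVVY}\\ \hline
$\delta<\ell<2\delta$ & larger root of $x^2-(\ell+1)x+b(b+1)$ & \cite{YEY}\\ \hline
$2\delta<\ell<3\delta$ & largest real root of the quintic \eqref{eq:quintic} & \textbf{Theorem~\ref{thm:quintic}}\\ \hline
$a\delta<\ell<(a+1)\delta$, any $a\ge1$ & largest real eigenvalue of $T_a(b,d)$ & \textbf{Theorem~\ref{thm:main}}\\ \hline
\end{tabular}
\end{table}

Graphs may have loops and parallel edges. A \emph{bundle} is a set of edges with the same endpoints. A \emph{forest} is a set of edges that contains no cycle, where a loop and a pair of parallel edges count as cycles. The number of forests of a finite graph $G$ is denoted by $F(G)$. It is multiplicative over disjoint unions. Since a forest has at most one edge in each bundle, we have the following.

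\begin{observation}\label{obs:sub}
Let $H$ be a subgraph of $G$, and partition the edges of $G$ outside $H$ into bundles of sizes $k_1,\ldots,k_j$. Then $F(H)\le F(G)\le F(H)\prod_{i=1}^j(k_i+1)$.
\end{observation}

\section{Read Vectors and Forests}\label{sec:forests}
In this section we construct a graph whose edges are the input positions, and in which every window is a cut.

\begin{definition}
The graph $\cG$ has vertex set $\mathbb Z$. Each vertex $v$ is joined to $v-a-1$ by $b$ parallel \emph{long} edges, and to $v-a$ by $d$ parallel \emph{short} edges. Two finite graphs are derived from it.
\begin{itemize}
\item $\cG_N$ is the subgraph induced by $\{1,\ldots,N\}$.
\item $\Gamma_N$ is obtained by merging all $v\le0$ into the vertex $0$, merging all $v\ge N$ into the vertex $N$, and erasing the loops.
\end{itemize}
An edge with endpoints $u<v$ \emph{crosses} the integer $i$ if $u<i\le v$.
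\end{definition}

Number the $\delta$ edges of $\cG$ with upper endpoint $v$ by $(v-1)\delta+1,\ldots,v\delta$, the long edges first.

\begin{claim}\label{cl:cross}
The edges of $\cG$ that cross $i$ are the $\ell$ edges numbered $(i-1)\delta+1,\ldots,(i-1)\delta+\ell$. The edges of $\Gamma_N$ are those numbered $1,\ldots,n$.
\end{claim}
\begin{IEEEproof}
A short edge crosses $i$ exactly when its upper endpoint is in $\{i,\ldots,i+a-1\}$. For a long edge the range is $\{i,\ldots,i+a\}$. These edges have consecutive numbers starting at $(i-1)\delta+1$, and there are $a\delta+b=\ell$ of them. An edge remains in $\Gamma_N$ exactly when it crosses one of $1,\ldots,N$. Since $\ell>\delta$, the corresponding $N$ intervals of numbers have union $\{1,\ldots,n\}$.
\end{IEEEproof}

For a directed graph $G=(V,E)$ and $\bv x\in\{0,1\}^E$, define $\partial\bv x\in\mathbb Z^V$ by
\[
(\partial\bv x)_v=\sum_{e\text{ enters }v}x_e-\sum_{e\text{ leaves }v}x_e,
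\]
and let $S(G)=\{\partial\bv x:\bv x\in\{0,1\}^E\}$. Up to a translation, $S(G)$ is the set of out-degree sequences, or \emph{score vectors}, of the orientations of $G$. The next lemma is due to Stanley~\cite{Stanley}, and Kleitman and Winston~\cite{KW} gave a bijective proof. We include a short argument to keep the paper self-contained.

\begin{lemma}[\cite{Stanley,KW}]\label{lem:score}
For every finite directed graph $G$, $|S(G)|=F(G)$.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of edges. Without edges both sides are $1$, and deleting a loop changes neither side. Let $e$ be an edge from $u$ to $v\ne u$, and let $G-e$ and $G/e$ be the graphs obtained by deleting and by contracting it. Since $F(G)=F(G-e)+F(G/e)$, it suffices to prove the same recursion for $|S(G)|$.

Let $\bv g$ have entry $1$ at $v$, entry $-1$ at $u$, and zeros elsewhere. With $S=S(G-e)$ we have $S(G)=S\cup(S+\bv g)$. Replacing the coordinates $u$ and $v$ by their sum maps $S$ onto $S(G/e)$. The fibers of this map are the nonempty intersections of $S$ with the lines $\bv z+\mathbb Z\bv g$.

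We show that each fiber consists of consecutive points of its line. Suppose that $\partial\bv y-\partial\bv x=k\bv g$ in $G-e$, where $k\ge1$. Keep the edges $f$ with $(x_f,y_f)=(0,1)$, reverse those with $(x_f,y_f)=(1,0)$, and discard the others. In the resulting graph, in-degree minus out-degree is $k$ at $v$, $-k$ at $u$, and $0$ elsewhere. Hence it contains a directed path from $u$ to $v$. Flipping the entries of $\bv x$ on this path adds $\bv g$ to $\partial\bv x$. By repetition, $\partial\bv x+j\bv g\in S$ for all $0\le j\le k$.

Thus $S+\bv g$ contributes exactly one new point for each fiber, and $|S(G)|=|S(G-e)|+|S(G/e)|$.
\end{IEEEproof}

\begin{theorem}\label{thm:forests}
For $\ell>\delta$ with $\delta\nmid\ell$, and $n=\ell+(N-1)\delta$, we have $A(n,\ell,\delta)=F(\Gamma_N)$.
\end{theorem}
\begin{IEEEproof}
Direct each edge of $\Gamma_N$ toward its upper endpoint, and place $x_p$ on the edge numbered $p$. For $1\le i\le N$, no edge leaves the set $\{i,\ldots,N\}$, and the edges that enter it are those that cross $i$. By Claim~\ref{cl:cross},
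\[
r_i=\sum_{v=i}^N(\partial\bv x)_v\qquad(1\le i\le N).
\]
Also $\sum_{v=0}^N(\partial\bv x)_v=0$. Therefore $R_{\ell,\delta}(\bv x)$ and $\partial\bv x$ determine each other, and Lemma~\ref{lem:score} applies.
\end{IEEEproof}

\begin{example}\label{ex:14}
Let $\ell=3$, $\delta=2$ and $n=5$. In $\Gamma_2$, edges $1,2$ join the vertices $0$ and $1$, edge $3$ joins $0$ and $2$, and edges $4,5$ join $1$ and $2$. There are $1+5+8=14$ forests. The read vectors are the $14$ pairs in $\{0,1,2,3\}^2$ other than $(0,3)$ and $(3,0)$.
\end{example}

\section{The Capacity for $\ell>\delta$}\label{sec:main}
We count forests by adding one vertex at a time and recording which of the last $a+1$ vertices are connected. Transfer matrices indexed by noncrossing partitions are a standard tool for forests in grids; see, for example, \cite{CMNN}.

A partition of $\{0,\ldots,a\}$ is \emph{noncrossing} if there are no $i_1<i_2<i_3<i_4$ with $i_1,i_3$ in one block and $i_2,i_4$ in another. Let $\cP_a$ be the set of these partitions. Its size is the Catalan number $C_{a+1}=\frac1{a+2}\binom{2a+2}{a+1}$. We write $\hat0$ for the partition into singletons and $\hat1$ for the partition with one block.

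\begin{definition}\label{def:T}
Let $\pi\in\cP_a$. A set $I\subseteq\{0,1\}$ is \emph{admissible} for $\pi$ if it does not contain two points of one block. For such a set, the partition $\pi*I$ is formed as follows.
\begin{enumerate}
\item Add a new point $a+1$, and unite it with the blocks of the points in $I$.
\item Remove the point $0$, and subtract $1$ from the remaining points.
\end{enumerate}
Let $\omega(\emptyset)=1$, $\omega(\{0\})=b$, $\omega(\{1\})=d$ and $\omega(\{0,1\})=bd$. The matrix $T=T_a(b,d)$ has rows and columns indexed by $\cP_a$, and
\[
T_{\pi,\sigma}=\sum_{\substack{I\text{ admissible for }\pi\\ \pi*I=\sigma}}\omega(I).
\]
Its spectral radius is denoted by $\lambda_a(b,d)$. Since $T$ is nonnegative, this is also its largest real eigenvalue.
\end{definition}

\begin{example}\label{ex:a1}
For $a=1$, with the states in the order $\hat0,\hat1$,
\[
T_1(b,d)=\begin{pmatrix}b+1&(b+1)d\\1&\delta\end{pmatrix}.
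\]
The trace is $\ell+1$ and the determinant is $b(b+1)$. So the characteristic polynomial is the quadratic of Theorem~\ref{thm:yey}.
\end{example}

\begin{claim}\label{cl:nc}
If $\pi\in\cP_a$ and $I$ is admissible for $\pi$, then $\pi*I\in\cP_a$.
\end{claim}
\begin{IEEEproof}
Being noncrossing depends only on the cyclic order of the points. Arrange them on a circle, and let the new point take the place of $0$. If $0\in I$ it inherits the block of $0$, and otherwise it starts as a singleton. Neither choice creates a crossing. If $1\in I$, we then unite the blocks of two points that are neighbors on the circle. Any other block $B$ divides the circle into arcs. Each of the two united blocks lies in one arc, and it is the same arc because they contain neighboring points. Hence their union does not cross $B$. The final renaming is a rotation.
\end{IEEEproof}

For $\pi\in\cP_a$ and $k\ge0$, define $\cG_k^\pi$ as follows. Take the vertices $-a,\ldots,k$ and all edges of $\cG$ with upper endpoint in $\{1,\ldots,k\}$, and merge $i-a$ with $j-a$ whenever $i$ and $j$ share a block of $\pi$. The \emph{state} of a forest of $\cG_k^\pi$ is the partition of $\{0,\ldots,a\}$ in which $i$ and $j$ share a block exactly when $k-a+i$ and $k-a+j$ lie in one component.

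\begin{claim}\label{cl:paths}
Every forest of $\cG_k^\pi$ has its state in $\cP_a$, and exactly $(T^k)_{\pi,\sigma}$ forests have state $\sigma$.
\end{claim}
\begin{IEEEproof}
For $k=0$ the only forest is empty, and its state is $\pi$. A forest of $\cG_{k+1}^\pi$ consists of a forest of $\cG_k^\pi$, say with state $\sigma$, and some edges at the new vertex $k+1$. The long edges at $k+1$ lead to $k-a$, which is the point $0$ of the state. The short ones lead to $k-a+1$, which is the point $1$. At most one edge of each kind can be used, and there are $\omega(I)$ ways to join $k+1$ to exactly the points of $I$. The result has no cycle if and only if $I$ is admissible for $\sigma$, and then its state is $\sigma*I$. The claim follows by induction and Claim~\ref{cl:nc}.
\end{IEEEproof}

\begin{claim}\label{cl:growth}
For every $N\ge1$, $F(\cG_N)\le\lambda_a(b,d)^N\le2^\ell F(\cG_N)$.
\end{claim}
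\begin{IEEEproof}
The graph $\cG_N$ is a subgraph of $\cG_N^\pi$. All other edges of $\cG_N^\pi$ cross $1$, so there are at most $\ell$ of them. By Claim~\ref{cl:paths} and Observation~\ref{obs:sub}, every row sum of $T^N$ lies between $F(\cG_N)$ and $2^\ell F(\cG_N)$. The spectral radius of a nonnegative matrix lies between its smallest and largest row sums.
\end{IEEEproof}

These claims yield the main result.

\begin{theorem}\label{thm:main}
Let $\ell=a\delta+b$ with $a\ge1$ and $0<b<\delta$, and let $d=\delta-b$. For every length $n=\ell+(N-1)\delta$,
\begin{equation}\label{eq:exact}
A(n,\ell,\delta)=\big(T_a(b,d)^{\lceil n/\delta\rceil}\big)_{\hat1,\hat0}.
\end{equation}
Moreover,
\[
\capa(\ell,\delta)=\frac{\log_2\lambda_a(b,d)}{\delta},
\]
and for every $q\ge2$, $\capa_q(\ell,\delta)=\frac1\delta\log_q\lambda_a\big((q-1)b,(q-1)d\big)$.
\end{theorem}
\begin{IEEEproof}
We have $\lceil n/\delta\rceil=N+a$. By Claim~\ref{cl:paths}, the right side of \eqref{eq:exact} counts the forests of $\cG_{N+a}^{\hat1}$ in which $N,\ldots,N+a$ lie in distinct components. These are precisely the edge sets that remain forests when $N,\ldots,N+a$ are merged. The merged graph is $\Gamma_N$ together with $d$ loops, namely the short edges between $N$ and $N+a$. So \eqref{eq:exact} follows from Theorem~\ref{thm:forests}.

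Next, $\cG_N$ is a subgraph of $\Gamma_N$, and every other edge of $\Gamma_N$ comes from an edge of $\cG$ that crosses $1$ or $N+1$. There are at most $2\ell$ such edges. Theorem~\ref{thm:forests}, Observation~\ref{obs:sub} and Claim~\ref{cl:growth} give
\[
2^{-\ell}\lambda_a(b,d)^N\le A(n,\ell,\delta)\le2^{2\ell}\lambda_a(b,d)^N.
\]
Since $N/n\to1/\delta$, the binary formula follows. Multiplying $\ell$ and $\delta$ by $q-1$ preserves $a$ and multiplies $b$ and $d$ by $q-1$. So the $q$-ary formula follows from part 3 of Theorem~\ref{thm:yey}.
\end{IEEEproof}

Together with Theorem~\ref{thm:cvvy}, this determines the capacity for all $\ell$ and $\delta$. By Example~\ref{ex:a1}, the formula of \cite{YEY} is the case $a=1$.

\section{The Capacity for $2\delta<\ell<3\delta$}\label{sec:quintic}
We now write out the first new range, $a=2$. Put $c=b+1$, and order the five states as $0|1|2$, $01|2$, $02|1$, $0|12$, $012$. Definition~\ref{def:T} gives
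\[
T_2(b,d)=\begin{pmatrix}
c&0&cd&0&0\\
1&0&\delta&0&0\\
1&0&d&b&bd\\
0&c&0&0&cd\\
0&1&0&0&\delta
\end{pmatrix}.
\]

\begin{theorem}\label{thm:quintic}
Let $2\delta<\ell<3\delta$ and $b=\ell-2\delta$. Then $\capa(\ell,\delta)=\frac1\delta\log_2\lambda$, where $\lambda$ is the largest real root of
\begin{equation}\label{eq:quintic}
P(x)=x^3(x-\delta)(x-\delta-1)-b\big(\delta x-b(b+1)\big)\big((\delta+1)x-b(b+1)\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $M=x\,\mathrm{Id}-T_2(b,d)$. By Theorem~\ref{thm:main}, it suffices to show that $\det M=P(x)$. Let $U=\delta x-bc$, and let $\bv y$ be the column vector
\[
\big(cdx^2(x-\delta),\ \ x(x-\delta)U,\ \ x^2(x-c)(x-\delta),\ \ c(x-b)U,\ \ xU\big)^{\mathsf T}.
\]
Using $\delta=b+d$, one checks that entries $1,2,4,5$ of $M\bv y$ vanish. The third entry is
\[
x^2(x-\delta)\big((x-d)(x-c)-cd\big)-bU\big(c(x-b)+dx\big)=P(x).
\]
Deleting the third row and column of $M$ leaves a matrix with determinant $x^2(x-c)(x-\delta)=y_3$. Cramer's rule gives $y_3\det M=P(x)y_3$, and $y_3$ is a nonzero polynomial.
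\end{IEEEproof}

\begin{example}
The following table compares Theorem~\ref{thm:quintic} with the earlier bounds, to four decimal places. The capacity in the first column agrees with the value computed in \cite{CVVY}.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$(\ell,\delta)$ & $(5,2)$ & $(7,3)$ & $(8,3)$ & $(10,4)$ & $(15,6)$\\ \hline
Lower bound \cite{CVVY} & 0.7925 & 0.6667 & 0.6667 & 0.5805 & 0.4679\\
$\capa(\ell,\delta)$ & 0.9258 & 0.7702 & 0.7745 & 0.6765 & 0.5407\\
Upper bound \cite{YEY} & 0.9613 & 0.8498 & 0.8498 & 0.7884 & 0.6658\\ \hline
\end{tabular}
\end{center}
\end{example}

The formula for $\delta<\ell<2\delta$ expresses $2^{\delta\capa(\ell,\delta)}$ with one square root. No expression by radicals covers the next range.

\begin{corollary}
The number $2^{2\capa(5,2)}$ cannot be expressed by radicals over $\mathbb Q$.
\end{corollary}
\begin{IEEEproof}
Here $P(x)=x^5-5x^4+6x^3-6x^2+10x-4$. Modulo $3$ this is $(x+1)(x^4+1)+1$. At a point $x\in\mathbb F_9$ its value is $2$ if $x=0$, is $1$ if $x^4=-1$, and is $2x$ if $x^4=1$. So it has no root in $\mathbb F_9$, and hence no factor of degree $1$ or $2$ over $\mathbb F_3$. Thus $P$ is irreducible over $\mathbb Q$.

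The values of $P$ at $0,1,2,4$ are $-4,2,-8,68$, so $P$ has at least three real roots. If all its roots were real, Newton's inequality for the consecutive coefficients $6,-6,10$ would imply $36\ge60$. Hence exactly two roots are nonreal. The Galois group contains a $5$-cycle and a transposition, so it is the symmetric group on five points, which is not solvable.
\end{IEEEproof}

\section{Closed-Form Bounds on the Capacity}\label{sec:bounds}
The matrix $T_a$ grows quickly with $a$, so it is useful to have estimates that avoid it. The first one compares forests with spanning trees. Kahale and Schulman~\cite{KS} obtained upper bounds of this kind by adding a vertex adjacent to all others; see also \cite{BCL}. We add parallel edges instead.

\begin{definition}
For real $b,d>0$, let
\[
f_{b,d}(\theta)=d\,|1-e^{\mathrm ia\theta}|^2+b\,|1-e^{\mathrm i(a+1)\theta}|^2,
\qquad
\tau_a(b,d)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln f_{b,d}(\theta)\dd\theta\Big).
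\]
\end{definition}

Note that $\tau_a(kb,kd)=k\tau_a(b,d)$ for $k>0$. We use Szeg\H{o}'s limit theorem~\cite{GS} in the following form. If $f$ is a nonzero, nonnegative trigonometric polynomial with Fourier coefficients $\hat f(j)$, then the $N$th root of $\det(\hat f(i-j))_{i,j=1}^N$ tends to $\exp(\frac1{2\pi}\int_0^{2\pi}\ln f)$.

\begin{theorem}\label{thm:tau}
For all positive integers $a,b,d$, with $\delta=b+d$,
\[
\tau_a(b,d)\le\lambda_a(b,d)\le\Big(1+\frac1\delta\Big)\tau_a(b,d).
\]
Consequently, for $\ell=a\delta+b$,
\[
0\le\capa(\ell,\delta)-\frac1{2\pi\delta}\int_0^{2\pi}\log_2\big(2\delta-2d\cos a\theta-2b\cos(a+1)\theta\big)\dd\theta\le\frac{\log_2e}{\delta^2}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\cW_N(b,d)$ be obtained from $\cG$ by merging all vertices outside $\{1,\ldots,N\}$ into a root and erasing the loops. Let $t_N(b,d)$ be its number of spanning trees. Its Laplacian, without the row and column of the root, has $2\delta$ on the diagonal, $-d$ at distance $a$ from it, $-b$ at distance $a+1$, and zeros elsewhere. These are the Fourier coefficients of $f_{b,d}$. By the matrix-tree theorem and Szeg\H{o}'s theorem, $t_N(b,d)^{1/N}\to\tau_a(b,d)$.

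The edges of $\cW_N(b,d)$ outside $\cG_N$ cross $1$ or $N+1$. Hence $t_N(b,d)\le F(\cW_N(b,d))\le2^{2\ell}F(\cG_N)$, and Claim~\ref{cl:growth} gives the lower bound.

For the upper bound, add one new edge to every short bundle of $\cG$. This turns $\cW_N(b,d)$ into $\cW_N(b,d+1)$, where the new edges alone connect every vertex to the root. So every forest of the original graph $\cG_N$ can be completed to a spanning tree by new edges only. Erasing the new edges recovers the forest, and thus $F(\cG_N)\le t_N(b,d+1)$. By Claim~\ref{cl:growth}, $\lambda_a(b,d)\le\tau_a(b,d+1)$. The same argument with the long bundles gives $\lambda_a(b,d)\le\tau_a(b+1,d)$. Finally,
\[
\frac b\delta f_{b+1,d}+\frac d\delta f_{b,d+1}=\Big(1+\frac1\delta\Big)f_{b,d},
\]
so the concavity of the logarithm gives
\[
\ln\lambda_a(b,d)\le\frac b\delta\ln\tau_a(b+1,d)+\frac d\delta\ln\tau_a(b,d+1)\le\ln\Big(1+\frac1\delta\Big)+\ln\tau_a(b,d).
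\]
The statement on the capacity follows from Theorem~\ref{thm:main} and $\ln(1+1/\delta)\le1/\delta$.
\end{IEEEproof}

Theorem~\ref{thm:tau} is most accurate when $\delta$ is large. The second estimate is useful for small $\delta$, and it is strictly better than the bound $\mu$ of Theorem~\ref{thm:yey} for all parameters.

\begin{theorem}\label{thm:local}
For all positive integers $a,b,d$, we have $\lambda_a(b,d)\le m-b^2d^2/m<\mu$. In particular, $\capa(\ell,2)\le\frac12\log_2\frac{15}4<0.9535$ for every $\ell$.
\end{theorem}
\begin{IEEEproof}
Let $N\ge2a+1$. The neighbors of $N+1$ in $\cG_{N+1}$ are $u=N-a$ and $v=N-a+1$. Let $p$ be the probability that $u$ and $v$ are connected in a uniformly random forest of $\cG_N$. A forest of $\cG_N$ has $m-bd$ extensions to $\cG_{N+1}$ if it connects $u$ and $v$, and $m$ extensions otherwise. Hence $F(\cG_{N+1})=(m-bdp)F(\cG_N)$.

The vertex $w=N-2a$ is joined to $u$ by $d$ edges and to $v$ by $b$ edges. Condition on the part $K$ of the random forest outside these two bundles. The conditional probability that $u$ and $v$ are connected is
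\begin{itemize}
\item $1$, if $K$ connects $u$ and $v$;
\item $b/(b+1)$, if $K$ connects $w$ to $u$ but not to $v$;
\item $d/(d+1)$, if $K$ connects $w$ to $v$ but not to $u$;
\item $bd/m$, if $u,v,w$ lie in three different components of $K$.
\end{itemize}
Thus $p\ge bd/m$, and Claim~\ref{cl:growth} gives the first inequality.

Since $\mu^2=(m-1)(\mu+1)$, we have $\mu=m-1/(\mu+1)$. Also $\mu+1>m$, so $\mu>m-1/m\ge m-b^2d^2/m$. For $\delta=2$ and odd $\ell\ge3$, take $b=d=1$. The other values of $\ell$ are covered by Theorem~\ref{thm:cvvy}.
\end{IEEEproof}

\section{The Capacity for Long Windows}\label{sec:long}
We next fix $b$ and $d$ and let $a$ grow. The graph $\cG$ is a square grid wound around a cylinder whose circumference increases with $a$, and so we compare it with planar grids.

\begin{definition}
The grid $\cL_{h,w}$ has the vertices $(i,j)$ with $1\le i\le h$ and $1\le j\le w$. It has $d$ edges between $(i,j)$ and $(i+1,j)$, and $b$ edges between $(i,j)$ and $(i,j+1)$. Let $\phi(b,d)=\lim_{k\to\infty}F(\cL_{k,k})^{1/k^2}$.
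\end{definition}

\begin{claim}\label{cl:grid}
The limit $\phi(b,d)$ exists, and for all $h,w\ge1$,
\[
F(\cL_{h,w})\le\phi(b,d)^{hw}\le(b+1)^h(d+1)^wF(\cL_{h,w}).
\]
\end{claim}
\begin{IEEEproof}
Fix $h$ and $w$, and tile all but $O(k)$ vertices of $\cL_{k,k}$ with copies of $\cL_{h,w}$. At most $h$ bundles of size $b$ and $w$ bundles of size $d$ leave a tile in the directions of increasing coordinates. By Observation~\ref{obs:sub}, both the lower limit and the upper limit of $F(\cL_{k,k})^{1/k^2}$ satisfy the stated inequalities. Letting $h=w\to\infty$ shows that they coincide.
\end{IEEEproof}

\begin{theorem}\label{thm:limit}
For $0<b<\delta$, $d=\delta-b$ and every $a\ge1$,
\[
\Big|\capa(a\delta+b,\delta)-\frac{\log_2\phi(b,d)}\delta\Big|\le\frac{\log_2(b+1)}{a\delta}.
\]
\end{theorem}
\begin{IEEEproof}
Let $N=ah+a(a+1)$. The map $(i,j)\mapsto ai+(a+1)j$ is injective on the vertices of $\cL_{h,a}$, because its value determines $j$ modulo $a$. It embeds $\cL_{h,a}$ in $\cG_N$. The graph $\cG_N$ has $N-a$ short bundles and $N-a-1$ long bundles, while the image has $a(h-1)$ and $(a-1)h$, respectively. So the image misses $a^2+a$ short bundles and $h+a^2-1$ long bundles.

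By Observation~\ref{obs:sub} and Claims~\ref{cl:growth} and~\ref{cl:grid}, both $\lambda_a(b,d)^N$ and $\phi(b,d)^{ah}$ lie between $F(\cL_{h,a})$ and $\kappa(b+1)^hF(\cL_{h,a})$, where $\kappa$ does not depend on $h$. Take logarithms, divide by $ah$, and let $h\to\infty$. This gives $|\log_2\lambda_a(b,d)-\log_2\phi(b,d)|\le\frac1a\log_2(b+1)$, and Theorem~\ref{thm:main} completes the proof.
\end{IEEEproof}

\begin{example}
The number $\phi(1,1)$ is the growth constant of forests in the square lattice, for which we know of no closed form. It satisfies $3.65166\le\phi(1,1)\le3.705603$ \cite{GGMRS,Mani}; see also the account in \cite{CS}. Therefore $\capa(\ell,2)$ converges along the odd integers, and
\[
0.9342<\lim_{a\to\infty}\capa(2a+1,2)=\tfrac12\log_2\phi(1,1)<0.9449.
\]
\end{example}

We can now estimate how much the best window gains over the choice $\ell=\delta$, for which $2^{\delta\capa(\ell,\delta)}=\delta+1$. Let $\mathsf G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ be Catalan's constant, and let $\gamma=\frac12e^{4\mathsf G/\pi}=1.6049\ldots$. We use two classical facts (see \cite{SW}). The simple $k\times k$ grid has $(2\gamma)^{(1+o(1))k^2}$ spanning trees, and
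\begin{equation}\label{eq:catalan}
\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\ln(4-2\cos\theta-2\cos\eta)\dd\theta\dd\eta=\ln(2\gamma).
\end{equation}
The proof below also uses a Fourier form of McKay's comparison between closed walks in a graph and in its cover~\cite{McKay}.

\begin{theorem}\label{thm:sup}
For every $\delta\ge2$,
\[
\frac{\log_2\big(\gamma(\delta-1)\big)}\delta\le\sup_{\ell\ge1}\capa(\ell,\delta)\le\frac{\log_2\big(\gamma(\delta+1)\big)}\delta.
\]
\end{theorem}
\begin{IEEEproof}
For the lower bound take $b=\lfloor\delta/2\rfloor\le d$. Each spanning tree of the simple $k\times k$ grid gives at least $b^{k^2-1}$ forests of $\cL_{k,k}$. Hence $\phi(b,d)\ge2\gamma b\ge\gamma(\delta-1)$, and Theorem~\ref{thm:limit} applies.

For the upper bound, by Theorems~\ref{thm:cvvy}, \ref{thm:main} and~\ref{thm:tau}, it suffices to show that $\tau_a(b,d)\le\gamma\delta$. Let $g(\theta,\eta)=(d\cos\theta+b\cos\eta)/\delta$. For a function $H(\theta,\eta)$, let $\langle H\rangle$ be its mean over $[0,2\pi]^2$, and let $\langle H\rangle_a$ be the mean of $H(a\theta,(a+1)\theta)$ over $[0,2\pi]$. All Fourier coefficients of $g^k$ are nonnegative. The constant one is $\langle g^k\rangle$, while $\langle g^k\rangle_a$ is a sum of coefficients that includes it. So $\langle g^k\rangle_a\ge\langle g^k\rangle$. For $0<r<1$, the expansion $\ln(1-rg)=-\sum_{k\ge1}r^kg^k/k$ then gives
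\[
\langle\ln(1-rg)\rangle_a\le\langle\ln(1-rg)\rangle.
\]
Since $r(1-g)\le1-rg\le2$, dominated convergence allows $r\to1$. Adding $\ln(2\delta)$ to both sides, we obtain
\[
\ln\tau_a(b,d)\le\langle\ln(2\delta-2d\cos\theta-2b\cos\eta)\rangle.
\]
The right side does not change when $b$ and $d$ are exchanged. By concavity it is therefore at most $\langle\ln(2\delta-\delta\cos\theta-\delta\cos\eta)\rangle$, which equals $\ln(\gamma\delta)$ by \eqref{eq:catalan}.
\end{IEEEproof}

Thus the supremum of $2^{\delta\capa(\ell,\delta)}$ over $\ell$ is $\gamma\delta+O(1)$. For comparison, the bound $\mu$ is about $\delta^2/4$ when $b$ is close to $\delta/2$.

\section{A Lower Bound on the Degree}\label{sec:degree}
For fixed $a$, Theorem~\ref{thm:main} provides one polynomial equation, $\det(x\,\mathrm{Id}-T_a(b,d))=0$, that is satisfied by $x=2^{\delta\capa(\ell,\delta)}$ throughout $a\delta<\ell<(a+1)\delta$. Its degree in $x$ is $C_{a+1}\le4^a$. In this section we show that every such equation has degree at least $2^a$. We do not determine the exact minimum. Since $(\ell,\delta)$ and $(b,d)$ are related by an invertible linear map, we may work with $(b,d)$.

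Let $E_k(z)=1+z+\cdots+z^{k-1}$, and define
\[
p_s(z)=E_{a+1}(z)^2+s\,z\,E_a(z)^2.
\]
As a polynomial in $z$ it is monic of degree $2a$, and $z^{2a}p_s(1/z)=p_s(z)$. As a polynomial in $s$ it is linear with coprime coefficients, so it is irreducible in $\mathbb C[s,z]$. Its roots are therefore $2a$ distinct nonconstant algebraic functions of $s$, which form $a$ reciprocal pairs. The monodromy group, which consists of the permutations of the roots produced by analytic continuation along loops, is transitive and maps pairs to pairs.

\begin{claim}\label{cl:mono}
For each reciprocal pair, the monodromy group contains the permutation that exchanges the two roots of the pair and fixes all other roots.
\end{claim}
\begin{IEEEproof}
By transitivity and conjugation, it suffices to find one such transposition. Let $s_0=-(a+1)^2/a^2$. For complex $\theta$,
\begin{equation}\label{eq:psi}
p_{s_0}(e^{2\mathrm i\theta})\sin^2\theta=(a+1)^2e^{2\mathrm ia\theta}\,\psi_+(\theta)\psi_-(\theta),
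\qquad
\psi_\pm(\theta)=\frac{\sin(a+1)\theta}{a+1}\pm\frac{\sin a\theta}a.
\end{equation}
Let $\theta$ be a multiple zero of $\psi_+\psi_-$. If both factors vanish at $\theta$, then $\sin(a+1)\theta=\sin a\theta=0$. Otherwise one factor vanishes together with its derivative. The derivative gives $\cos^2(a+1)\theta=\cos^2a\theta$, and so $\sin^2(a+1)\theta=\sin^2a\theta$. The factor gives $a^2\sin^2(a+1)\theta=(a+1)^2\sin^2a\theta$, so again both sines vanish. Thus $\theta\in\pi\mathbb Z$, and every root of $p_{s_0}$ other than $z=1$ is simple.

At $\theta=0$, the function $\psi_+$ has a simple zero, and $\psi_-(\theta)=-\frac{2a+1}6\theta^3+O(\theta^5)$. By \eqref{eq:psi}, $z=1$ is a root of $p_{s_0}$ of multiplicity exactly two. Since $E_a(1)\ne0$, near $z=1$ the equation $p_s(z)=0$ reads $s-s_0=\beta(z-1)^2+O((z-1)^3)$ with $\beta\ne0$. A small loop around $s_0$ therefore exchanges the two roots near $1$, which are reciprocal, and fixes the others.
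\end{IEEEproof}

\begin{theorem}\label{thm:degree}
Let $a\ge1$, and let $Q$ be a nonzero complex polynomial in three variables such that $Q(\lambda_a(b,d),b,d)=0$ for all positive integers $b,d$. Then $Q$ has degree at least $2^a$ in its first variable.
\end{theorem}
\begin{IEEEproof}
Let $Q^*$ be the homogeneous part of $Q$ of highest total degree. By Theorem~\ref{thm:tau}, $\lambda_a(kb,kd)/k\to\tau_a(b,d)$ as $k\to\infty$. Dividing $Q(\lambda_a(kb,kd),kb,kd)=0$ by $k^{\deg Q}$ and passing to the limit gives $Q^*(\tau_a(b,d),b,d)=0$. So the nonzero polynomial $B(x,s)=Q^*(x,1,s)$ satisfies $B(\tau_a(1,s),s)=0$ for all rational $s>0$.

Let $s>0$. For $z=e^{\mathrm i\theta}$ we have $f_{1,s}(\theta)=|1-z|^2|p_s(z)|$. The left side is positive for $z\ne1$, and $p_s(1)>0$. Hence $p_s$ has no root on the unit circle, and it has exactly $a$ roots $z_1,\ldots,z_a$ outside it. Jensen's formula gives $\tau_a(1,s)=|z_1\cdots z_a|$, and this product is real because $p_s$ has real coefficients.

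Choose a small disc, centered on the positive real axis, in which the roots are distinct analytic functions of $s$. On its real diameter $\tau_a(1,s)=\varepsilon z_1\cdots z_a$ with a fixed sign $\varepsilon$. The analytic function $B(\varepsilon z_1\cdots z_a,s)$ vanishes at the rational points of the disc, so it vanishes identically. By analytic continuation and Claim~\ref{cl:mono},
\[
B\big(\varepsilon z_1^{e_1}\cdots z_a^{e_a},s\big)=0\qquad\text{for all }(e_1,\ldots,e_a)\in\{1,-1\}^a.
\]
These $2^a$ functions of $s$ are distinct. Indeed, if two of them coincide, then $\prod_{j\in J}z_j^{2e_j}=1$ identically for some signs $e_j$ and some nonempty set $J$. Continue this identity along a loop that inverts a single $z_j$ with $j\in J$, and divide the two identities. The result is $z_j^4=1$, contrary to $|z_j|>1$. Hence $B$ has at least $2^a$ roots as a polynomial in $x$ over $\mathbb C(s)$, and $\deg_xQ\ge\deg_xB\ge2^a$.
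\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{MDK} W.~Mao, S.~N. Diggavi, and S.~Kannan, ``Models and information-theoretic bounds for nanopore sequencing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.

\bibitem{HCW} R.~Hulett, S.~Chandak, and M.~Wootters, ``On coding for an abstracted nanopore channel for DNA storage,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021; arXiv:2102.01839.

\bibitem{BYWY} A.~Banerjee, Y.~Yehezkeally, A.~Wachter-Zeh, and E.~Yaakobi, ``Error-correcting codes for nanopore sequencing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023.

\bibitem{CVVY} Y.~M. Chee, A.~Vardy, V.~K. Vu, and E.~Yaakobi, ``Transverse-read-codes for domain wall memories,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~4, 2023.

\bibitem{YEY} O.~Yerushalmi, T.~Etzion, and E.~Yaakobi, ``The capacity of the weighted read channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024; version with proofs on arXiv, Jan. 2024.

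\bibitem{Stanley} R.~P. Stanley, ``Decompositions of rational convex polytopes,'' \emph{Ann. Discrete Math.}, vol.~6, pp.~333--342, 1980.

\bibitem{KW} D.~J. Kleitman and K.~J. Winston, ``Forests and score vectors,'' \emph{Combinatorica}, vol.~1, pp.~49--54, 1981.

\bibitem{CMNN} N.~Calkin, C.~Merino, S.~Noble, and M.~Noy, ``Improved bounds for the number of forests and acyclic orientations in the square lattice,'' \emph{Electron. J. Combin.}, vol.~10, R4, 2003.

\bibitem{KS} N.~Kahale and L.~J. Schulman, ``Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph,'' \emph{Combinatorica}, vol.~16, pp.~383--397, 1996.

\bibitem{BCL} M.~Borb\'enyi, P.~Csikv\'ari, and H.~Luo, ``On the number of forests and connected spanning subgraphs,'' \emph{Graphs Combin.}, vol.~37, pp.~2655--2678, 2021.

\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. Berkeley: Univ. of California Press, 1958.

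\bibitem{GGMRS} D.~Garijo, M.~E. Geg\'undez, A.~M\'arquez, M.~P. Revuelta, and F.~Sagols, ``Computing the Tutte polynomial of Archimedean tilings,'' \emph{Appl. Math. Comput.}, vol.~242, 2014.

\bibitem{Mani} A.~P. Mani, ``On some Tutte polynomial sequences in the square lattice,'' \emph{J. Combin. Theory Ser. B}, vol.~102, pp.~436--453, 2012.

\bibitem{CS} S.-C. Chang and R.~Shrock, ``Asymptotic behavior of spanning forests and connected spanning subgraphs on two-dimensional lattices,'' arXiv:2002.07150, 2020.

\bibitem{SW} R.~Shrock and F.~Y. Wu, ``Spanning trees on graphs and lattices in $d$ dimensions,'' \emph{J. Phys. A}, vol.~33, pp.~3881--3902, 2000.

\bibitem{McKay} B.~D. McKay, ``Spanning trees in regular graphs,'' \emph{European J. Combin.}, vol.~4, pp.~149--160, 1983.

\end{thebibliography}

\end{document}
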